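# Empirical Policy Optimization with Supergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when backward exploration can learn a policy that is $\varepsilon$-optimal at all $S$ states of a discounted Markov decision process while sampling only a few of them. The agent knows the costs and a supergraph of average degree $\bar d$ that contains all possible transitions. With $A$ actions, horizon $h$ and $H$ randomly placed costly states, the minimax sample complexity is $\tilde\Theta(h\min\{H\bar d,S\}/\varepsilon+hHA/\varepsilon^2)$, in place of the usual $hSA/\varepsilon^2$. If the same states carry rewards, the problem can be exponentially harder. For rewards we find the minimax rate in terms of coverability, and the exact worst-case exponent of $1/\varepsilon$.

## 1 Introduction

A reinforcement learning agent must find good decisions in an environment that it knows only through samples. We consider a Markov decision process (MDP) with states $\mathcal S=\{1,\dots,S\}$, actions $\mathcal A=\{1,\dots,A\}$, discount factor $\alpha\in(0,1)$ and horizon $h=1/(1-\alpha)$. Action $a$ at state $s$ yields a known payoff $c(s,a)\in[0,1]$ and a next state with unknown law $Q_{s,a}$. The agent may sample from any $Q_{s,a}$. A policy $\pi:\mathcal S\to\mathcal A$ induces a transition matrix $Q_\pi$, a payoff vector $c_\pi$ and a value
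$$v_\pi=(1-\alpha)(I-\alpha Q_\pi)^{-1}c_\pi\in[0,1]^S .$$
The payoffs are either *costs*, with $v^*=\min_\pi v_\pi$, or *rewards*, with $v^*=\max_\pi v_\pi$. A policy is *$\varepsilon$-optimal* if $\|v_\pi-v^*\|_\infty\le\varepsilon$. We call the task of finding one *empirical policy optimization* (EPO).

The standard approach samples every state-action pair. In our normalization it takes $\tilde\Theta(hSA/\varepsilon^2)$ samples (Azar et al., 2013; Agarwal et al., 2020; Li et al., 2020), and Zurek and Chen (2026) recently settled the logarithm for nonadaptive sampling. Adaptive methods exploit gaps and variances (Zanette et al., 2019; Al Marjani and Proutiere, 2021), but they still sample every pair. Sparse sampling (Kearns et al., 2002) avoids the factor $S$, but it handles one state at a time and is exponential in $h$.

When few states have a nonzero payoff, one can instead start from those states and work backward. This idea underlies prioritized sweeping (Moore and Atkeson, 1993) and several empirically successful methods (Florensa et al., 2017; Edwards et al., 2018; Goyal et al., 2018). Vial and Subramanian (2020) gave it a rigorous model, in which the agent knows a *supergraph*: sets $N_{out}(s)\subset\mathcal S$ such that
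$$s'\notin N_{out}(s)\ \Rightarrow\ Q_{s,a}(s')=0\quad\text{for all }a .$$
For $H$ randomly placed costly states, they evaluate one fixed policy with $\tilde O(H\bar dh^3/\varepsilon^3)$ samples on average. Their invariant relies on the linearity of policy evaluation, and their averaging needs the policy to be independent of the costs. Both properties fail under optimization. Their work therefore leaves open the question that motivates it: does backward exploration help in *finding* a good policy?

We answer this question as follows.

- Section 2 gives an algorithm, `Backward-EPO`, whose sample complexity on every instance is bounded by the mass of the optimal value function. The bound does not involve $S$, even through a logarithm.
- Section 3 shows that the minimax average-case complexity of avoiding $H$ costly states is
$$\tilde\Theta\left(\frac{h\min\{H\bar d,S\}}{\varepsilon}+\frac{hHA}{\varepsilon^2}\right).$$
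- Section 4 treats $H$ rewarding states. Here $H$ is multiplied by the coverability of the MDP, and the first term gains a factor $A$. Both changes are necessary. Without a coverability bound, the exponent of $1/\varepsilon$ is $\max\{2,\log A/\log(1/\alpha)\}$.

In particular, with two actions, degree two and horizon $\log_2S$, avoiding one random state takes $\mathrm{polylog}(S)$ samples, whereas reaching one can take $S/\mathrm{polylog}(S)$. Appendix A identifies the ingredients that come from earlier work.

**Commonly-used notation:** Let $N_{in}(s)=\{s':s\in N_{out}(s')\}$, $d_{in}(s)=|N_{in}(s)|$ and $\bar d=\frac1S\sum_sd_{in}(s)$. For a vector $f$, let $Q_{s,a}f$ be its mean under $Q_{s,a}$, and let
$$M_s(f)=\max_{s'\in N_{out}(s)}f(s').$$
Inequalities and scalar functions act on vectors entrywise. We write $\mathrm{opt}$ for $\min$ in the case of costs and $\max$ in the case of rewards. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $S,A,h,1/\varepsilon$ and $1/\delta$, where $\delta$ is the failure probability.

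## 2 Backward empirical policy optimization

For later use, we allow each state its own nonempty action set $\mathcal A(s)\subset\mathcal A$. Define the Bellman operators
$$\mathcal T_af(s)=(1-\alpha)c(s,a)+\alpha Q_{s,a}f,\qquad \mathcal Tf(s)=\mathop{\mathrm{opt}}_{a\in\mathcal A(s)}\mathcal T_af(s),\qquad \mathcal T_\pi f(s)=\mathcal T_{\pi(s)}f(s).$$
The algorithm takes an accuracy $\varepsilon\in(0,1]$, a failure probability $\delta\in(0,1)$ and a threshold $\theta\in[0,1]$. Only Theorem 6 uses $\theta>0$. Set
$$J=\left\lceil\frac{12h}{\varepsilon}\right\rceil,\quad\eta=\frac1J,\quad\Gamma=\{0,\eta,2\eta,\dots,1\},\quad\rho=\frac{\varepsilon}{(\varepsilon+\theta)\log(1+J)},\quad\ell_0=4\log\frac{2A^2J^5}{\delta}.$$
Let $\lfloor x\rfloor_\Gamma$ be the largest element of $\Gamma$ not exceeding $\max\{x,0\}$.

Each pair $(s,a)$ has a *tape* of independent samples $X_{s,a,1},X_{s,a,2},\dots$ from $Q_{s,a}$. An entry is drawn when it is first read and is reused afterward. Given a confidence level $\ell\ge\ell_0$ and $u,b\in\Gamma$ with $0<u\le b$, put
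$$\lambda(u,b)=\frac{\rho\varepsilon}{64\,b\,(u+\varepsilon)},\qquad n(u,b)=\left\lceil\frac{\ell J}{\lambda(u,b)}\right\rceil\le\frac{128\,\ell J\,b\,(u+\varepsilon)}{\rho\varepsilon}.\tag{1}$$
Since $\rho\le1/2$, we have $\lambda(u,b)\,b\le1/128$. A vector $f\in\Gamma^S$ *passes test $(u,b)$* at $(s,a)$ if
$$\prod_{i=1}^{n(u,b)}\Big(1+\lambda(u,b)\big(f(X_{s,a,i})-u\big)\Big)\ge e^{\ell}.\tag{2}$$
Passing is evidence that $Q_{s,a}f\ge u$.

These tests define a lower estimate $L_{s,a}(f)$ of $Q_{s,a}f$. Try the levels $u=\eta,2\eta,\dots$ in order. Accept $u$ if $f$ passes test $(u,b)$ for some $b\in\Gamma$ with $u\le b\le M_s(f)$. At the first level $u$ that is not accepted, stop and set $L_{s,a}(f)=u-\eta$.

The estimate reads few samples when $M_s(f)$ or $Q_{s,a}f$ is small, and none when $M_s(f)=0$. It is also nondecreasing in $f$ for every realization of the tape. Indeed, raising $f$ makes more tests available and raises the positive factors in (2). Consequently the map $F:\Gamma^S\to\Gamma^S$ given by
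$$F_s(f)=\Big\lfloor\mathop{\mathrm{opt}}_{a\in\mathcal A(s)}q_{s,a}(f)\Big\rfloor_\Gamma,\qquad q_{s,a}(f)=(1-\alpha)(c(s,a)-\theta)+\alpha L_{s,a}(f),$$
is monotone. Algorithm 1 applies $F$ one coordinate at a time, moving backward along the supergraph.

**Algorithm 1: `Backward-EPO`**

For $\ell=\ell_0,2\ell_0,4\ell_0,\dots$, perform the following *run* with fresh tapes, until some run returns.

1. Set $y=0$, $U=\emptyset$ and $W=\{s:(1-\alpha)\max_ac(s,a)\ge\eta\}$.
2. While $W\neq\emptyset$:
   - Remove a state $s$ from $W$, in first-in first-out order.
   - If $M_s(y)>0$ and $s\notin U$: abandon the run if $|U|+1>e^{\ell/4}$, and otherwise add $s$ to $U$.
   - If $F_s(y)>y(s)$: set $y(s)\leftarrow F_s(y)$ and $W\leftarrow W\cup N_{in}(s)$.
3. Return $\hat v=y$ and a policy $\hat\pi$ such that $\hat\pi(s)$ attains $\mathrm{opt}_{a\in\mathcal A(s)}\,q_{s,a}(y)$.

Only states in $U$ are sampled. Outside $U$, the policy $\hat\pi$ optimizes the immediate payoff, so it need not be stored there.

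The difficulty in the analysis is that the samples determine which states are visited, how many samples each receives, which actions are chosen and which vector is tested. The next lemma removes all four dependencies at once. For $s\in\mathcal S$ and $u\in\Gamma$, let $F^{s,u}$ be $F$ with its $s$-th coordinate replaced by the constant $u$. Let $y^{s,u}$ be the least fixed point of $F^{s,u}$.

**Lemma 1.** *In every run, the vectors $y^{s,u}$ and the event that $s$ joins $U$ are determined by the tapes of states other than $s$. If the run returns, then $\hat v$ is the least fixed point of $F$, we have $U=\{s:M_s(\hat v)>0\}$, and*
$$\hat v=y^{s,\hat v(s)}\quad\text{for all }s\in\mathcal S .$$

*Proof.* See Appendix B. ∎

Thus the tapes at $s$ need to be accurate only on $J+1$ vectors that are independent of them. This leads to our accuracy guarantee.

**Theorem 2.** *With probability at least $1-\delta$, both $v^*$ and $v_{\hat\pi}$ lie between $\hat v$ and $\hat v+\theta+3\varepsilon$. In particular, $\hat\pi$ is $(\theta+3\varepsilon)$-optimal.*

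*Proof.* See Appendix C. ∎

To state the sample complexity, let $v_\theta$ be the fixed point of the monotone contraction $f\mapsto\max\{\mathcal Tf-(1-\alpha)\theta,0\}$. Then $0\le v_\theta\le v_0=v^*$. Define
$$\mathcal K=\frac h{\varepsilon^2}\sum_{s\in\mathcal S}\ \sum_{a\in\mathcal A(s)}M_s(v_\theta)\,\big(Q_{s,a}v_\theta+\varepsilon\big).\tag{3}$$

**Theorem 3.** *On every instance, the expected number of samples drawn by Algorithm 1 is*
$$O\left(\Big(1+\frac\theta\varepsilon\Big)(1+\mathcal K)\,\log(J)\,\log\frac{AJ(1+\mathcal K)}{\delta}\right).$$
*Moreover, the expected number of states with $\hat v(s)>v^*(s)$ is at most $1$.*

*Proof.* See Appendix D. ∎

The algorithm does not need to know $\mathcal K$. Since $\mathcal K\le2hSA/\varepsilon^2$, the choice $\theta=0$ is never worse than the standard approach by more than logarithms. The computation is local as well; see Remark 11.

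## 3 Avoiding sparse costs

A single costly state can affect every value if all states lead to it. Following Vial and Subramanian (2020), we therefore require accuracy for every payoff function, but average the sample count over random payoffs. For $1\le H\le S$, we call a random payoff function $C$ *$H$-sparse* if
$$\mathbb E\max_aC(s,a)\le H/S\quad\text{for all }s .$$
The entries of $C$ may be arbitrarily dependent. The transitions and the supergraph are arbitrary, but are fixed before $C$ is drawn. The main example is the *uniform model*, where $C(s,a)=1$ if $s$ lies in a uniformly random set of $H$ states and $C(s,a)=0$ otherwise.

An algorithm is *valid* on a class of environments if, for every member and every payoff function, it stops almost surely and returns an $\varepsilon$-optimal policy with probability at least $3/4$. The *minimax complexity* of the class is the infimum over valid algorithms of the supremum over members of the expected sample count in the uniform model. We write $K_{cost}$ and $K_{rew}$ for the minimax complexities, under costs and rewards, of the class with $S$ states, $A$ actions, discount $\alpha$ and $\bar d\le d$. All statements about minimax complexities assume
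$$A\ge2,\qquad d\in\{2,3,\dots\},\qquad H\le S/2,\qquad\alpha\ge1/2,\qquad\varepsilon\le1/72 .\tag{4}$$

For costs, $v^*$ is at most the value of any fixed policy, and that value is small on average. Where the fixed policy is already cheap, there is also no need to try other actions. This suggests calling Algorithm 1 twice.

**Algorithm 2: `Screened-EPO`**

Both calls below use $\theta=0$, accuracy $\varepsilon/7$ and failure probability $\delta/2$.

1. Run Algorithm 1 with $\mathcal A(s)=\{1\}$ for all $s$. Let $R=\{s:\hat v(s)\ge\varepsilon/7\}$.
2. Run Algorithm 1 with $\mathcal A(s)=\mathcal A$ on $R$ and $\mathcal A(s)=\{1\}$ elsewhere. Return its policy.

**Theorem 4.** *For every cost function, Algorithm 2 returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. For $H$-sparse costs, its expected sample count is $\tilde O(h\min\{H\bar d,S\}/\varepsilon+hHA/\varepsilon^2)$. Under (4), this is optimal:*
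$$K_{cost}=\tilde\Theta\left(\frac{h\min\{Hd,S\}}{\varepsilon}+\frac{hHA}{\varepsilon^2}\right).$$

*Proof.* See Appendix F. ∎

The second term is the complexity of an ordinary MDP with only $H$ states. The first term pays for finding the states that matter, and it does not grow with $A$. Thus even the complete supergraph, which carries no information, gives $\tilde O(hS/\varepsilon+hHA/\varepsilon^2)$ samples. This can be fewer than the number of state-action pairs.

The hidden factor $\log S$ comes only from rare cost functions with large $\mathcal K$. By Markov's inequality and Theorem 3, with probability $0.99$ the sample count obeys a bound that does not involve $S$.

## 4 Reaching sparse rewards

For rewards, a fixed policy bounds $v^*$ from the wrong side. The optimal policy steers toward the rewards wherever they are placed, so $v^*$ can be large at many states. We measure this ability to steer by
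$$\chi(Q)=\max_s\sum_{s'}\max_\pi\mu_s^\pi(s'),$$
where $\mu_s^\pi$ is the $s$-th row of $(1-\alpha)(I-\alpha Q_\pi)^{-1}$. This is a discounted, state-based version of the *coverability* coefficient of Xie et al. (2023). Let $K_{rew}(\chi)$ be the minimax complexity of the subclass with $\chi(Q)\le\chi$.

**Theorem 5.** *For $H$-sparse rewards and $\chi(Q)\le\chi$, Algorithm 1 with $\theta=0$ and accuracy $\varepsilon/3$ returns an $\varepsilon$-optimal policy with probability at least $1-\delta$, and its expected sample count is*
$$\tilde O\left(\frac{hA\min\{\chi H\bar d,S\}}{\varepsilon}+\frac{hA\min\{\chi H,S\}}{\varepsilon^2}\right).$$
*Under (4) and for $2\le\chi\le2^h$, the same expression with $\bar d=d$ equals $K_{rew}(\chi)$ up to logarithmic factors.*

*Proof.* See Appendix G. ∎

This covers navigation tasks. Suppose the states lie in $\mathbb Z^D$ and each step has $l_1$ length at most $1$. Then $\mu_s^\pi(s')\le\alpha^{\|s-s'\|_1}$, so $\chi(Q)\le(2h)^D$. For fixed $D$, the complexity is polynomial in $h$.

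Without such structure, the outcome depends on the growth $A^t$ in the number of plans and the decay $\alpha^t$ in their worth. Define
$$\kappa=\frac{\log A}{\log(1/\alpha)},$$
which is about $h\log A$ when $h$ is large.

**Theorem 6.** *Let $k=\max\{2,\kappa\}$. For $H$-sparse rewards and any $Q$, Algorithm 1 with $\theta=(1-1/k)\varepsilon$ and accuracy $\varepsilon/(3k)$ returns an $\varepsilon$-optimal policy with probability at least $1-\delta$, and its expected sample count is*
$$\tilde O\big(h^4AH\bar d\;\varepsilon^{-k}\big).$$
*Conversely, under (4) and for $d\ge A$,*
$$K_{rew}=\tilde\Omega\left(\min\Big\{S,\ \frac{Hd}{A}\,\varepsilon^{-\kappa}\Big\}+\frac{hHA}{\varepsilon^2}\right).$$

*Proof.* See Appendix H. ∎

Hence, until the complexity reaches $S$, the exponent of $1/\varepsilon$ is exactly $\max\{2,\kappa\}$. It exceeds the usual statistical exponent precisely when $A\alpha^2>1$. In that regime, and for $S\ge Hd\varepsilon^{-\kappa}$, the two bounds are exponential in $h$ and differ by a factor $\tilde O(A^2h^4)$.

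**Corollary 7.** *Let $A=d=2$, $H=1$, $\varepsilon=1/72$ and $S=2^h$ for an integer $h\ge2$. Then*
$$K_{cost}=O(h^2\log h),\qquad K_{rew}=\Omega(2^h/h^3).$$

*Proof.* See Appendix I. ∎

Costs and rewards are usually interchangeable through the map $c\mapsto1-c$. That map destroys sparsity, and Corollary 7 shows that the two sparse problems really differ.

## 5 Future directions

We have not determined the logarithmic factors in Theorems 4 and 5, or the polynomial factor in Theorem 6. Our constants and running time are not optimized, and we have not tested the algorithms numerically.

Finite horizons seem to need a new idea. If samples are shared across time steps, Lemma 1 would have to fix one value of $s$ per step, and the union bound would lose a factor of the horizon.

Finally, we sample from arbitrary states. It would be interesting to know whether the rate $hHA/\varepsilon^2$ for sparse costs has an analogue when the agent must follow trajectories.

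## Appendix A. Existing algorithms and techniques

The supergraph, the reuse of samples and the use of unread samples as an analytical device come from Vial and Subramanian (2020). They build on the push algorithm of Andersen et al. (2008) and the averaging over targets of Lofgren and Goel (2013). Our threshold $\theta$ plays the role of the $l_1$ penalty in the variational form of PageRank (Fountoulakis et al., 2019). In online learning, Strehl et al. (2009) show that an accurate optimistic initial value reduces sample complexity; the zero vector is such a value for sparse costs.

Fixing the value of one state to decouple it from its samples is the absorbing-MDP idea of Agarwal et al. (2020). Li et al. (2024) apply it to a pessimistic Bellman operator, and Zurek and Chen (2026) refine it using monotonicity of a scalar residual. In those analyses the sample sizes do not depend on the evolving value estimate. Lemma 1 allows such dependence because it uses only an elementary property of least fixed points, in the spirit of Bekić's lemma, and needs no contraction or continuity.

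Test (2) is a betting test (see Waudby-Smith and Ramdas, 2024). Monotone confidence bounds are central in Zhang et al. (2021). The concave function in Appendix C replaces the total variance argument of Azar et al. (2013). Our hard instances combine their self-loop construction with a layered version of the tree of Kearns et al. (2002).

## Appendix B. Proof of Lemma 1

Iterating a monotone map $G:\Gamma^S\to\Gamma^S$ from $0$ gives a nondecreasing sequence, which ends at a fixed point. By induction, this point lies below every $f$ with $G(f)\le f$. In particular, it is the least fixed point.

The map $F^{s,u}$ does not involve the tapes of $s$, so neither does $y^{s,u}$. A run reads no tape of $s$ before adding $s$ to $U$. Hence the other tapes determine whether $s$ is ever added.

Now suppose the run returns, and let $y^\dagger$ be the least fixed point of $F$. By monotonicity, each update preserves $y\le y^\dagger$. The run also preserves the property that $F_s(y)\le y(s)$ for all $s\notin W$. This holds initially, since $F_s(0)=0$ outside the initial $W$. It persists because $F_s(y)$ depends only on the entries of $y$ in $N_{out}(s)$, and $s$ enters $W$ whenever one of them changes. So $F(\hat v)\le\hat v\le y^\dagger$, which gives $\hat v=y^\dagger$.

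Every in-neighbor of a raised state is later removed from $W$. Therefore $U=\{s:M_s(\hat v)>0\}$.

Finally, fix $s$ and let $u=\hat v(s)$. Then $F^{s,u}(\hat v)=\hat v$, so $y^{s,u}\le\hat v$. It follows that
$$F_s(y^{s,u})\le F_s(\hat v)=u=y^{s,u}(s).$$
The other coordinates of $F(y^{s,u})$ equal those of $y^{s,u}$. Hence $F(y^{s,u})\le y^{s,u}$, which gives $\hat v\le y^{s,u}$. ∎

## Appendix C. Proof of Theorem 2

For a pair $(s,a)$ and $f\in\Gamma^S$, write $M=M_s(f)$ and $m=Q_{s,a}f$, and let $\sigma^2$ be the variance of $f$ under $Q_{s,a}$. We call the pair *accurate at $f$* if either $M=0$, in which case $L_{s,a}(f)=m=0$, or
$$0\le m-L_{s,a}(f)\le5\eta+\frac{\rho\varepsilon\sigma^2}{8M(m+\varepsilon)}.\tag{5}$$

The variance term in (5) is too large to be summed directly over $h$ steps. We cancel it against the Jensen gap of the function
$$\psi(x)=x+\int_0^1\min\{x,t\}\,g(t)\,dt\quad(x\in\mathbb R),\qquad g(t)=\frac{\rho\varepsilon}{(t+\eta)(t+\varepsilon)} .$$
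We have
$$\int_0^1g(t)\,dt\le\rho\log(1+J)=\frac{\varepsilon}{\varepsilon+\theta},\qquad\int_0^1t\,g(t)\,dt\le\rho\varepsilon\log(1+1/\varepsilon)\le\varepsilon.$$
Therefore
$$\psi\text{ is concave},\qquad1\le\psi'\le2,\qquad|\psi(x)-x|\le\varepsilon\ \text{ on }[-\theta,1].\tag{6}$$

**Lemma 8.** *For fixed $f$, the pair $(s,a)$ is accurate at $f$ with probability at least $1-J^2e^{-\ell}$.*

**Lemma 9.** *If $(s,a)$ is accurate at $f$, then $Q_{s,a}\psi(f)\le\psi(L_{s,a}(f))+10\eta$.*

We first deduce the theorem from these lemmas.

**The good event.** Let $f^*=\lfloor v_\theta\rfloor_\Gamma$. In a given run, call $s$ *bad* if some pair $(s,a)$ fails to be accurate at one of the $J+2$ vectors $f^*$ and $y^{s,u}$, $u\in\Gamma$. Call the run *bad* if a bad state joins $U$, and *good* otherwise.

Condition on the tapes of all states except $s$. By Lemma 1, this fixes the $J+2$ vectors and determines whether $s$ joins $U$. By Lemma 8, $s$ is then bad with probability at most $2AJ^3e^{-\ell}$. Since $|U|\le e^{\ell/4}$ and $\ell\ge\ell_0$,
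$$\mathbb P(\text{run }\ell\text{ is bad})\le2AJ^3e^{-\ell}\,\mathbb E|U|\le\frac{\delta\,e^{-\ell/2}}{AJ^2}.\tag{7}$$
Summing over $\ell=2^j\ell_0$, all runs are good with probability at least $1-\delta$. Some run returns, since none with $e^{\ell/4}\ge S$ is abandoned. If that run is good, Lemma 1 shows that every pair is accurate at $\hat v$. We assume this from now on and write $q_{s,a}=q_{s,a}(\hat v)$.

**Lower bound.** By (5), $q_{s,a}\le\mathcal T_a\hat v(s)$ for all $a$. Also $\mathcal T_a\hat v\ge0$. Since $\hat v=F(\hat v)$, we obtain $\hat v\le\mathcal T\hat v$ and $\hat v\le\mathcal T_{\hat\pi}\hat v$. Iterating these monotone contractions gives $\hat v\le v^*$ and $\hat v\le v_{\hat\pi}$.

**Upper bound.** Consider an action with $q_{s,a}\le\hat v(s)+\eta$. This includes $\hat\pi(s)$, and in the case of rewards it includes every $a\in\mathcal A(s)$. By Lemma 9 and (6),
$$\begin{aligned}\mathcal T_a\psi(\hat v)(s)&\le(1-\alpha)\big(\psi(c(s,a)-\theta)+\theta+\varepsilon\big)+\alpha\,\psi(L_{s,a}(\hat v))+10\eta\\&\le\psi(q_{s,a})+(1-\alpha)(\theta+\varepsilon)+10\eta\\&\le\psi(\hat v(s))+(1-\alpha)(\theta+\varepsilon)+12\eta .\end{aligned}$$
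Let $\bar v=\psi(\hat v)+\theta+2\varepsilon$. Since $12\eta\le(1-\alpha)\varepsilon$, the display gives $\mathcal T_a\bar v(s)\le\bar v(s)$. Hence $\mathcal T_{\hat\pi}\bar v\le\bar v$ and $\mathcal T\bar v\le\bar v$, for both costs and rewards. Iterating, $v_{\hat\pi}$ and $v^*$ are at most $\bar v\le\hat v+\theta+3\varepsilon$. ∎

### C.1 Proof of Lemma 8

Assume $M>0$, and let $X\sim Q_{s,a}$. We bound the probabilities of two kinds of error.

First suppose $u>m$. The product in (2) has mean at most $1$. By Markov's inequality, test $(u,b)$ is passed with probability at most $e^{-\ell}$.

Next let $\lambda=\lambda(u,M)$, and suppose $\Delta:=m-u\ge4\eta+4\lambda\sigma^2$. We use $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$, together with $2\lambda\Delta\le2\lambda M\le1/2$. These give
$$\mathbb E\frac1{1+\lambda(f(X)-u)}\le1-\lambda\Delta+2\lambda^2(\sigma^2+\Delta^2)\le1-\lambda\Big(\frac\Delta2-2\lambda\sigma^2\Big)\le1-2\lambda\eta .$$
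Apply Markov's inequality to the reciprocal of the product. Test $(u,M)$ is failed with probability at most $\exp(\ell-2\lambda\eta\,n(u,M))\le e^{-\ell}$.

There are at most $J^2$ tests, and each is subject to at most one kind of error. So with probability at least $1-J^2e^{-\ell}$ no error occurs. On this event every accepted level is at most $m$, so $L_{s,a}(f)\le m$.

Let $u=L_{s,a}(f)+\eta$. If $u\ge m$, then (5) holds. Otherwise $u<M$, so test $(u,M)$ was available and was failed. Hence
$$m-u<4\eta+4\lambda(u,M)\sigma^2 .$$
Since $\sigma^2\le Mm$, the right side is at most $\varepsilon/2+m/2$. Thus $u+\varepsilon\ge(m+\varepsilon)/2$, and so $4\lambda(u,M)\le\rho\varepsilon/(8M(m+\varepsilon))$. Substituting this into the last display gives (5). ∎

### C.2 Proof of Lemma 9

The case $M=0$ is immediate, so assume $M\ge\eta$. Since $\psi''=-g$ on $(0,1)$, for $x\in[0,M]$ we have
$$D(x):=\psi(m)+\psi'(m)(x-m)-\psi(x)=\int_m^x(x-t)\,g(t)\,dt .$$
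If $x\le m$, then $D(x)\ge g(m)(x-m)^2/2$ because $g$ is decreasing.

If $x>m$, then $\eta\le\varepsilon$ implies $g(t)\ge g(m)(m+\eta)^3/(t+\eta)^3$ for $t\ge m$. Therefore
$$D(x)\ge g(m)(m+\eta)^3\int_m^x\frac{x-t}{(t+\eta)^3}\,dt=\frac{\rho\varepsilon(x-m)^2}{2(m+\varepsilon)(x+\eta)} .$$

Since $\max\{x,m\}+\eta\le2M$, in both cases $D(x)\ge\rho\varepsilon(x-m)^2/(4M(m+\varepsilon))$. Taking expectations,
$$Q_{s,a}\psi(f)\le\psi(m)-\frac{\rho\varepsilon\sigma^2}{4M(m+\varepsilon)} .$$
On the other hand, $\psi'\le2$ and (5) give
$$\psi(m)\le\psi(L_{s,a}(f))+10\eta+\frac{\rho\varepsilon\sigma^2}{4M(m+\varepsilon)} .$$
Adding the last two inequalities proves the lemma. ∎

## Appendix D. Proof of Theorem 3

**Lemma 10.** *In a good run, $y\le f^*$ throughout, at most $13\mathcal K$ states attempt to join $U$, and $O(\ell\mathcal K/\rho)$ samples are drawn.*

*Proof.* Suppose $y\le f^*$ when $F_s(y)$ is computed. If $M_s(y)=0$, then $L_{s,a}(y)=0$. Otherwise $s\in U$, so $s$ is not bad, and $L_{s,a}(y)\le L_{s,a}(f^*)\le Q_{s,a}f^*$. In either case,
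$$L_{s,a}(y)\le Q_{s,a}v_\theta .\tag{8}$$
The fixed point equation for $v_\theta$ then gives $F_s(y)\le f^*(s)$. By induction, $y\le f^*$ throughout.

A state that attempts to join $U$ therefore has $M_s(v_\theta)\ge\eta$. The number of such states is at most $J\sum_sM_s(v_\theta)$. This is at most $13\mathcal K$, because $J\le13h/\varepsilon$.

By (8), each test performed at $(s,a)$ has $u\le Q_{s,a}v_\theta+\eta$ and $b\le M_s(v_\theta)$. These tests read prefixes of the same tape. By (1), the longest prefix has length at most
$$\frac{256\,\ell J}{\rho\varepsilon}\,M_s(v_\theta)\,(Q_{s,a}v_\theta+\varepsilon).$$
Summing over pairs gives $O(\ell\mathcal K/\rho)$. Step 3 draws no samples, because for $s\in U$ it reuses the estimates from the last visit to $s$. ∎

Let $\ell_*$ be the first level with $e^{\ell_*/4}\ge13\mathcal K$. Then $\ell_*=O(\log(AJ(1+\mathcal K)/\delta))$. We split the expected sample count into three parts.

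- Good runs with $\ell\le\ell_*$ draw $O(\ell_*\mathcal K/\rho)$ samples in total.
- A good run with $\ell\ge\ell_*$ is not abandoned. So run $2\ell$ takes place with probability at most $e^{-\ell/2}$, by (7). Good runs beyond $\ell_*$ thus contribute $O(\sum_\ell\ell e^{-\ell/2}\mathcal K/\rho)=O(\mathcal K/\rho)$.
- By (1), any run draws $O(e^{\ell/4}AJ^2\ell/\rho)$ samples. By (7), bad runs contribute $O(\sum_\ell\ell e^{-\ell/4}/\rho)=O(1/\rho)$.

Since $1/\rho=(1+\theta/\varepsilon)\log(1+J)$, the first claim follows.

For the second claim, a good run has $\hat v\le v^*$. In a bad run, a state outside $U$ has $\hat v(s)\le F_s(0)\le v^*(s)$, so at most $e^{\ell/4}$ states are overestimated. By (7), the expected number is at most $\sum_\ell e^{-\ell/4}\le1$. ∎

**Remark 11.** In a good run, $y(s)$ increases at most $Jv_\theta(s)$ times. Apart from the initial contents of $W$, the loop therefore has at most $J\sum_sd_{in}(s)v_\theta(s)$ iterations. If $M_s(y)$ is updated whenever an out-neighbor of $s$ is raised, each iteration takes amortized time $A\cdot\mathrm{poly}(J,\ell)$. So, given the initial $W$, the running time of good runs is also bounded independently of $S$.

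## Appendix E. Hard instances

All of our lower bounds follow from one lemma.

**Lemma 12.** *Assume (4). Let $t\ge0$ and $2\le B\le\min\{A,d\}$ be integers with $(t+2)B^t\le S$. Put*
$$\xi=\frac{\varepsilon}{\alpha^t},\qquad n_1=\frac{\min\{S,HdB^t\}}{32(t+2)^2},\qquad n_2=\frac{\min\{S,HB^t\}}{8(t+2)} .$$

*(a) If $\xi<\alpha$, then $K_{rew}(1+B^t)\ge(A-1)n_1/4$.*

*(b) If $\xi\le1/18$, then $K_{rew}(1+B^t)=\Omega(hAn_1/\xi+hAn_2/\xi^2)$.*

*(c) For $t=0$, we have $K_{cost}=\Omega(hn_1/\varepsilon+hAn_2/\varepsilon^2)$.*

*Proof.* It suffices to prove each term separately.

**Construction.** Let $w=\lfloor S/(t+2)\rfloor$, so that $w\ge B^t$ and $w\ge S/(2(t+2))$. For each $j\in\mathbb Z_w$, create a *decision state* $x_j$ and *layer states* $(i,j)$ for $0\le i\le t$. The *sinks* $(0,j)$ and all leftover states are absorbing. For $i\ge1$, action $a$ moves $(i,j)$ to
$$\big(i-1,\ j+(a\bmod B)B^{i-1}\big).$$
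Thus $(t,j)$ can reach each of the sinks $(0,j),\dots,(0,j+B^t-1)$ in $t$ steps.

Let $\nu=\min\{d-1,\lfloor w/B^t\rfloor\}$. The supergraph consists of the transitions above, a loop at each $x_j$, and edges from $x_j$ to $(t,j+iB^t)$ for $0\le i<\nu$. All out-degrees are at most $d$.

An action at a decision state $x$ *leaks to $z$ at rate $r$* if it moves to $z$ with probability $p=r(1-\alpha)/\alpha$ and otherwise stays at $x$. If $x$ has zero payoff and $\pi$ uses this action, then
$$v_\pi(x)=\frac r{1+r}\,v_\pi(z).\tag{9}$$

In every environment below, each decision state leaks to at most one state. From a state in layer $i$, the sum defining $\chi(Q)$ is at most $(1-\alpha)\sum_{l<i}(B\alpha)^l+(B\alpha)^i\le B^i$. Hence all these environments have $\chi(Q)\le1+B^t$.

**Exposed states.** For $n\le w$, call $x_j$ *$n$-exposed* if its payoff is $0$ and one of the sinks $(0,j),\dots,(0,j+n-1)$ has payoff $1$. In the uniform model, this has probability at least
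$$\Big(1-\frac HS\Big)\Big(1-\Big(1-\frac HS\Big)^n\Big)\ge\frac14\min\Big\{1,\frac{nH}S\Big\}.$$
Note that $\nu B^t\ge\frac12\min\{dB^t,w\}$. So the expected number of $\nu B^t$-exposed states is at least $n_1$, and the expected number of $B^t$-exposed states is at least $n_2$.

In each case, an exposed $x_j$ has a supergraph neighbor $z$ in layer $t$ that can reach a sink with payoff $1$. In the second case $z=(t,j)$. For rewards, $v^*(z)\ge\alpha^t$. For costs with $t=0$, every policy has $v_\pi(z)=1$.

We use two base environments, neither of which depends on the payoffs. In each, we fix the payoffs and an exposed state $x$. We then bound $\mathbb EN_{x,a}$, the expected number of samples that a valid algorithm draws at $(x,a)$ in the base environment. Summing over exposed states and averaging over the payoffs gives the lemma.

**The terms with $n_1$.** In the first base environment, every action at every decision state is a loop. Let $x$ be $\nu B^t$-exposed. Form an alternative in which the actions in a set $\mathcal B$ leak from $x$ to $z$ with probability $p$. Couple the executions in the two environments so that they agree until a sample leaks. The probability of any event about the output then changes by at most
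$$p\sum_{a\in\mathcal B}\mathbb EN_{x,a}.\tag{10}$$
For (a), take $p=1$, so that $r/(1+r)=\alpha>\xi$. For (b) and (c), take $r=2\xi$, so that $r/(1+r)>\xi$ and $p\le4\xi/h$.

For rewards, at least $A-1$ actions $a$ are output at $x$ with probability at most $1/2$ in the base environment. Take $\mathcal B=\{a\}$ for such an action. In the alternative, (9) gives $v^*(x)>\varepsilon$, while any other action at $x$ gives value $0$. So $a$ must be output with probability at least $3/4$. By (10), $\mathbb EN_{x,a}\ge1/(4p)$. This gives (a) and the first term of (b).

For costs, choose $\mathcal B$ to be $\{1\}$ or $\mathcal A\setminus\{1\}$, so that the output at $x$ lies in $\mathcal B$ with probability at least $1/2$ in the base environment. In the alternative, $v^*(x)=0$, while each action in $\mathcal B$ costs more than $\varepsilon$. So that probability falls to at most $1/4$. By (10), $\sum_a\mathbb EN_{x,a}\ge1/(4p)$. This gives the first term of (c).

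**The terms with $n_2$.** Consider the rates $1/3\pm3\xi$, which lie in $[1/6,1/2]$. For rewards, call the larger one *better* and the smaller one *worse*. For costs, reverse the names. In the second base environment, every action at $x_j$ leaks to $(t,j)$. Action $1$ has rate $1/3$, and all other actions have the worse rate.

Let $x$ be $B^t$-exposed and let $a\neq1$. Form an alternative by giving $(x,a)$ the better rate. The derivative of $r/(1+r)$ is at least $4/9$ on $[1/6,1/2]$. So by (9), in either environment, any action other than the best one at $x$ loses at least $(4/3)\xi\alpha^t>\varepsilon$. The event $E$ that action $1$ is output at $x$ therefore has probability $\mathbb P(E)\ge3/4$ in the base environment and $\mathbb P'(E)\le1/4$ in the alternative.

We now use Lemma 1 of Kaufmann et al. (2016). For an almost surely stopping algorithm and two environments that differ only in the mutually absolutely continuous laws $Q_{x,a}$ and $Q'_{x,a}$, it states that
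$$\mathbb EN_{x,a}\cdot\mathrm{KL}(Q_{x,a}\|Q'_{x,a})\ge\mathrm{kl}(\mathbb P(E),\mathbb P'(E)),$$
where $\mathrm{kl}$ is the binary relative entropy. Here the right side is at least $\frac12\log3$.

Let $\beta=(1-\alpha)/\alpha\le\min\{1,2/h\}$. The two leak probabilities $p,p'$ lie in $[\beta/6,\beta/2]$ and differ by $6\xi\beta$. Thus
$$\mathrm{KL}(Q_{x,a}\|Q'_{x,a})\le\frac{(p-p')^2}{p'(1-p')}\le432\,\xi^2\beta\le\frac{864\,\xi^2}h .$$
So $\mathbb EN_{x,a}=\Omega(h/\xi^2)$ for each of $A-1$ actions. This gives the second terms of (b) and (c). ∎

## Appendix F. Proof of Theorem 4

Let $\varepsilon_0=\varepsilon/7$. Let $v^\circ$ be the value of always taking action $1$, and let $v^R$ be the optimal value under the action sets of the second call. For every $R$, we have $v^*\le v^R\le v^\circ$.

**Accuracy.** With probability at least $1-\delta$, the conclusion of Theorem 2 holds for both calls. Let $\Delta=\max_s(v^R(s)-v^*(s))$. For $s\notin R$,
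$$v^R(s)-v^*(s)\le v^\circ(s)\le4\varepsilon_0.$$
For $s\in R$ all actions are available, so the two Bellman equations give $v^R(s)-v^*(s)\le\alpha\Delta$. Hence $\Delta\le4\varepsilon_0$. The returned policy has value at most $v^R+3\varepsilon_0\le v^*+\varepsilon$.

**Sample count.** For each call, the quantity (3) satisfies
$$\mathcal K\le\frac h{\varepsilon_0^2}\Big(\sum_{s,a}Q_{s,a}v^\circ+\varepsilon_0\sum_sM_s(v^\circ)+\varepsilon_0A|R|\Big).$$
The policy defining $v^\circ$ does not depend on $C$, so $\mathbb Ev^\circ(s)\le H/S$ for all $s$. The first sum therefore has mean at most $AH$.

For every $f\in[0,1]^S$,
$$\sum_sM_s(f)\le\min\Big\{S,\ \sum_{s}d_{in}(s)f(s)\Big\}.\tag{11}$$
So the second sum has mean at most $\min\{S,H\bar d\}$.

A state in $R$ either has $v^\circ(s)\ge\varepsilon_0$ or is overestimated in the first call. By Theorem 3, $\mathbb E|R|\le H/\varepsilon_0+1$. Altogether,
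$$\mathbb E\mathcal K\le\frac{h\min\{S,H\bar d\}}{\varepsilon_0}+\frac{3hHA}{\varepsilon_0^2}.\tag{12}$$
We now apply Theorem 3 conditionally on the inputs of each call, using $\mathcal K\le2hSA/\varepsilon_0^2$ inside the logarithm. This gives the upper bound.

The lower bound is Lemma 12(c). ∎

## Appendix G. Proof of Theorem 5

Accuracy follows from Theorem 2. For the sample count, note that
$$v^*(s)\le\sum_{s'}\Big(\max_\pi\mu_s^\pi(s')\Big)\max_aC(s',a).$$
Hence $\mathbb Ev^*(s)\le\min\{1,\chi H/S\}$. With $\varepsilon_0=\varepsilon/3$, equations (3) and (11) give
$$\mathbb E\mathcal K\le\frac{hA\min\{S,\chi H\}}{\varepsilon_0^2}+\frac{hA\min\{S,\chi H\bar d\}}{\varepsilon_0}.$$
The upper bound follows from Theorem 3, as in Appendix F.

For the lower bound, take $B=2$. Let $t$ be the largest integer with $2^t\le\chi-1$ and $(t+2)2^t\le S$; the value $t=0$ qualifies. Then $t\le\min\{h,\log_2S\}$, and maximality gives
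$$2^t\ge\min\Big\{\frac\chi4,\ \frac S{2t+6}\Big\}.$$
Thus $n_1=\tilde\Omega(\min\{S,\chi Hd\})$ and $n_2=\tilde\Omega(\min\{S,\chi H\})$. Since $\alpha\ge1/2$, we have $\alpha^t\ge\alpha^h\ge1/4$, so $\xi\le4\varepsilon\le1/18$. Lemma 12(b) completes the proof. ∎

## Appendix H. Proof of Theorem 6

**Upper bound.** Let $\varepsilon_0=\varepsilon/(3k)$. Since $\theta+3\varepsilon_0=\varepsilon$, accuracy follows from Theorem 2.

Define
$$p_0(s)=\max_aC(s,a),\qquad p_{t+1}(s)=\max_aQ_{s,a}p_t .$$
Then $0\le p_t\le1$. Bounding the second maximum by a sum gives $\mathbb Ep_t(s)\le A^tH/S$.

Let $T$ be the least integer with $\alpha^T\le\theta$. Since $\theta\ge\varepsilon/2$, we have $T\le1+h\log(2/\varepsilon)$. Put $f=(1-\alpha)\sum_{t<T}\alpha^tp_t$. Then
$$\mathcal Tf\le(1-\alpha)\sum_{t\le T}\alpha^tp_t\le f+(1-\alpha)\theta ,$$
and so $v_\theta\le f$. In other words, the threshold removes the influence of rewards that are $T$ or more steps away.

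Using $p_{t'}\le1$,
$$f^2\le2(1-\alpha)^2\sum_{t<T}\alpha^tp_t\sum_{t'\ge t}\alpha^{t'}=2(1-\alpha)\sum_{t<T}\alpha^{2t}p_t .$$
For $t<T$ we have $\varepsilon_0\le\theta<\alpha^t$, so also $\varepsilon_0f\le(1-\alpha)\sum_{t<T}\alpha^{2t}p_t$. Since $Q_{s,a}f\le M_s(f)$, equation (3) now gives
$$\mathbb E\mathcal K\le\frac{hA}{\varepsilon_0^2}\sum_sd_{in}(s)\,\mathbb E\big[f(s)^2+\varepsilon_0f(s)\big]\le\frac{3AH\bar d}{\varepsilon_0^2}\sum_{t<T}(A\alpha^2)^t .$$
For $t<T$,
$$(A\alpha^2)^t=(\alpha^t)^{2-\kappa}\le\theta^{2-k}\le4\varepsilon^{2-k},$$
where the last step uses $(1-1/k)^{-k}\le4$. Hence $\mathbb E\mathcal K\le108\,k^2TAH\bar d\,\varepsilon^{-k}$.

Theorem 3 contributes a further factor $1+\theta/\varepsilon_0\le3k$, together with logarithms. Since $k\le2+h\log A$, we have $k^3T=\tilde O(h^4)$, which proves the upper bound.

**Lower bound.** The term $hHA/\varepsilon^2$ follows from Lemma 12(b) with $t=0$.

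For the other term, take $B=A$. Let $t$ be the largest integer with $\alpha^{t+1}>\varepsilon$ and $(t+2)A^t\le S$; again $t=0$ qualifies. By maximality, at least one of the following holds:

- $\alpha^{t+2}\le\varepsilon$, which means $A^{t+2}\ge\varepsilon^{-\kappa}$;
- $A^{t+1}>S/(t+3)$.

In both cases, Lemma 12(a) gives
$$K_{rew}\ge\frac{A\min\{S,HdA^t\}}{256(t+2)^2}\ge\frac{\min\{S,\ Hd\,\varepsilon^{-\kappa}/A\}}{256(t+3)^3}.\tag{13}$$
Finally, $t\le\log_2S$. ∎

## Appendix I. Proof of Corollary 7

For costs, (12) gives $\mathbb E\mathcal K=O(h)$. With $\delta=1/4$, the two logarithms in Theorem 3 are $O(\log h)$ and $O(h)$. Hence $K_{cost}=O(h^2\log h)$.

For rewards, $\alpha^h\ge1/4$ gives $\kappa\ge h/2$, so $\varepsilon^{-\kappa}\ge72^{h/2}\ge S$. Since $t\le h$ in (13), we conclude that $K_{rew}\ge2^h/(256(h+3)^3)$. ∎
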